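# On the Resolution Lost by Toeplitz Rectification in Large Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract—** Toeplitz rectification replaces the Sample Correlation Matrix (SCM) of a uniform linear array by its diagonal averages. Vallet and Loubaton showed that MUSIC applied to this matrix (R-MUSIC) separates two closely spaced sources, but saturates at high Signal to Noise Ratio (SNR). We determine how far any processing of the rectified SCM can improve on it. We consider $M$ sensors and $N$ snapshots, with $M$ large and $M=O(N)$. A fixed number $K\ge2$ of uncorrelated Gaussian sources, each with SNR of order $\rho$, lie in known intervals spaced by $\alpha/M$, with $\alpha$ small. The noise variance is known. Uniformly in $\alpha$ and $\rho$, the minimax Direction of Arrival (DoA) error over all functions of the rectified SCM has the exact order, in probability,

$$\frac1M\min\left\{\alpha,\ \frac{\sqrt{1+\rho\alpha^{2}}}{\sqrt N\,\rho\,\alpha^{2K-2}}\right\}.$$

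For the raw observations, $\rho\alpha^2$ is replaced by $\rho\alpha^{2K-2}$. Thus the saturation can be removed, and for two sources rectification costs only a constant factor. For three or more sources, it multiplies the optimal high-SNR error by a factor of order $\alpha^{-(K-2)}$.

**Index Terms—** DoA estimation, Toeplitz rectification, minimax lower bound, super-resolution

## I. INTRODUCTION

A uniform linear array of $M$ sensors that receives $K$ narrowband sources delivers snapshots

$$\mathbf y_n=\sum_{k=1}^K\mathbf a(\theta_k)s_{k,n}+\mathbf v_n,\qquad n=1,\dots,N .$$

With uncorrelated sources and white noise, their correlation matrix is Toeplitz. Many DoA estimators therefore begin by averaging the SCM $\hat{\mathbf R}$ along its diagonals [2], [3], and use only the resulting matrix $\tilde{\mathbf R}$.

Vallet and Loubaton [1] analysed this step when $M$ and $N$ grow proportionally. They proved that $\tilde{\mathbf R}$ is consistent in spectral norm and that R-MUSIC is asymptotically normal, including for two sources at distance $\alpha/M$. They also found that its error stagnates as the noise vanishes. The inefficiency of diagonal averaging for fixed $M$ had been studied in [4], and a similar saturation is known for coarray MUSIC [5]. These results concern particular algorithms. They leave open whether the lost accuracy is still present in $\tilde{\mathbf R}$.

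Two lines of work bear on this question. The theory of asymptotically minimum variance estimators [6] bounds the variance of smooth functions of a sample average, when $N\to\infty$ and everything else is fixed. It does not cover a statistic whose dimension is comparable to $N$, nor an SNR and a spacing that vary with $N$. Super-resolution theory describes how the error grows as $\alpha\to0$. For Fourier samples with arbitrary bounded errors, the amplification is $\alpha^{-(2K-2)}$ [7]. For raw snapshots at high SNR, it is $\alpha^{-(K-1)}$ [8]. Neither result identifies what can be achieved from $\tilde{\mathbf R}$, whose errors are strongly structured.

In this paper, we show that the high-SNR amplification for $\tilde{\mathbf R}$ is $\alpha^{-(2K-3)}$. Section II describes the model, which is a single tight cluster of uncorrelated sources with comparable powers, known search intervals and known noise variance. Section III gives a lower bound for all measurable functions of $\tilde{\mathbf R}$ and an estimator that attains it up to a constant, at every SNR. Section IV compares this optimum with the raw-data optimum and with R-MUSIC. Section V concludes, and the proofs are in the appendices.

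The lower bound uses the integration by parts behind the van Trees inequality [9], the Gaussian divergence inequality of Malliavin calculus [10], and moment matching as in [7], [11]. Its main new ingredient is a joint motion of the DoA, the signals and the noise that leaves $\tilde{\mathbf R}$ exactly unchanged.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\langle\mathbf A,\mathbf B\rangle=\operatorname{Re}\operatorname{Tr}\mathbf A^*\mathbf B$. The real space of Hermitian Toeplitz $M\times M$ matrices is $\mathcal T$. It has dimension $2M-1$, and $\pi_{\mathcal T}$ is the orthogonal projection onto it. We write $f[t,t']=(f(t)-f(t'))/(t-t')$ and $f[t,t]=f'(t)$. The positive constants $C,\kappa$ may change from line to line. They depend only on $K$ and on the constant $c_0$ below.

## II. MODELS AND ASSUMPTIONS

We use the unconditional model of [1],

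$$\mathbf Y=\mathbf A\boldsymbol\Gamma^{1/2}\mathbf X+\sigma\mathbf V,\qquad \hat{\mathbf R}=\frac{\mathbf Y\mathbf Y^*}N,\qquad\tilde{\mathbf R}=\pi_{\mathcal T}(\hat{\mathbf R}).$$

Here $\mathbf X$ ($K\times N$) and $\mathbf V$ ($M\times N$) are independent with i.i.d. $\mathcal N_{\mathbb C}(0,1)$ entries, and $\boldsymbol\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_K)$. The columns of $\mathbf A$ are the vectors $\mathbf a(\theta_k)$, where

$$\mathbf a(\theta)=M^{-1/2}\big(e^{\mathrm i\theta(m-(M-1)/2)}\big)_{m=0}^{M-1}.$$

Placing the phase origin at the centre of the array does not change the law of $\mathbf Y$.

**Assumption 1** (Cluster)**.** *The parameters belong to the set $\Theta$ defined by*

$$|M\theta_k-k\alpha|\le\alpha/4,\qquad \rho\le\gamma_k/\sigma^2\le2\rho,\qquad k=1,\dots,K,$$

*where $K\ge2$, $\alpha$, $\rho$ and $\sigma^2$ are known.*

**Assumption 2** (Regime)**.** *For a fixed $c_0>0$, we have $M_0\le M\le c_0N$ and $0<\alpha\le\alpha_0$. Here $M_0$ is sufficiently large and $\alpha_0$ sufficiently small, depending only on $K$ and $c_0$. The SNR $\rho>0$ is arbitrary.*

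**Remark 1.** *A modulation moves the cluster to any other known direction. The closely spaced analysis of [1, Sec. IV-D] also searches over known intervals of length of order $\alpha/M$. Our lower bounds remain valid for every larger parameter set.*

The two error scales are

$$\Delta_{\rm rec}=\min\left\{\alpha,\frac{\sqrt{1+\rho\alpha^2}}{\sqrt N\rho\,\alpha^{2K-2}}\right\},\qquad \Delta_{\rm raw}=\min\left\{\alpha,\frac{\sqrt{1+\rho\alpha^{2K-2}}}{\sqrt N\rho\,\alpha^{2K-2}}\right\}.$$

It is convenient to change variables. Let

$$t=M\tan\frac\theta2,\qquad h(t)=\tan\frac{M\theta}2,\qquad \mathbf b(t)=\frac{\cos(\theta/2)}{\cos(M\theta/2)}\,\mathbf a(\theta)=\sum_{j\ge0}\mathbf b_jt^j .$$

For complex $|t|\le1$ and $M\ge2$, we have $|M\arctan(t/M)-t|\le|t|/10$. Hence $h$, $t/h$ and the entries of $\sqrt M\,\mathbf b$ are analytic and bounded on the closed unit disc, uniformly in $M$. Also $h(t)=t+O(t^3)$. The model becomes

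$$\mathbf Y/\sigma=\mathbf Z+\mathbf V,\qquad \mathbf Z=\sqrt\rho\sum_k\sqrt{w_k}\,\mathbf b(\alpha u_k)\,\mathbf x_k,\tag{1}$$

where $\mathbf x_k$ is the $k$-th row of $\mathbf X$ and

$$u_k=\frac M\alpha\tan\frac{\theta_k}2=\frac{M\theta_k}{2\alpha}+O(\alpha^2),\qquad w_k=\frac{\gamma_k}{\rho\sigma^2}\,(1+O(\alpha^2)).$$

In particular, $u$ lies in $\mathcal U=\prod_k[\frac k2-\frac16,\frac k2+\frac16]$. We put $h_\alpha(u)=h(\alpha u)/\alpha$ and $\mathbf Q=\mathbf X\mathbf X^*/N$. Note that $\mathbb E\|\mathbf Q-\mathbf I\|^2\le C/N$ and $\mathbb E\|\mathbf Q-\mathbf I\|^4\le C/N^2$. All proofs in Appendices A–D take $\sigma=1$.

## III. THE INFORMATION IN THE RECTIFIED SCM

### A. A lower bound for all estimators

Our main result, proved in Appendix B, is the following.

**Theorem 1.** *Under Assumptions 1 and 2, for each $k$, every measurable function $\hat\theta_k$ of $\tilde{\mathbf R}$ satisfies, for all $x>0$,*

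$$\inf_\Theta\ \mathbb P\left(M|\hat\theta_k-\theta_k|\le x\Delta_{\rm rec}\right)\le Cx+\frac CN .$$

No unbiasedness or smoothness is required. The theorem covers R-MUSIC, its root version, ESPRIT applied to $\tilde{\mathbf R}$, and any banding, tapering or low-rank correction of $\tilde{\mathbf R}$. Since $\mathbf a(\theta)^*\hat{\mathbf R}\mathbf a(\theta)=\mathbf a(\theta)^*\tilde{\mathbf R}\mathbf a(\theta)$, it also covers every method that deconvolves the conventional beamformer spectrum.

The mechanism comes from the classical splitting of a Toeplitz matrix into circulant and skew-circulant parts. Put $\mathbf a_l=\mathbf a(\pi l/M)$ and $g_0=1$. For $1\le l\le2M-1$, put

$$g_l=M\sin\frac{\pi l}{2M},\qquad x_l=\frac1M\cot\frac{\pi l}{2M},$$

so that $|x_l|\le2/\pi$. With real weights $\beta_0,\dots,\beta_{2M-1}$, associate

$$\mathbf T=\sum_l\beta_lg_l^2\,\mathbf a_l\mathbf a_l^*,\qquad \psi(t)=\sum_{l\text{ odd}}\frac{\beta_lt}{1-x_lt},\qquad \varphi(t)=-\frac{\beta_0}t+\sum_{l\ge2\text{ even}}\frac{\beta_lt}{1-x_lt}.\tag{2}$$

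Finally, let $\nu(\mathbf T)^2=\|\mathbf T\mathbf b_0\|^2+\|\mathbf T\mathbf b_1\|^2$. The next lemma is proved in Appendix A.

**Lemma 1.** *For $t,t'\in[-1,1]$, with the right side extended by continuity,*

$$F_{\mathbf T}(t,t'):=\mathbf b(t')^*\mathbf T\mathbf b(t)=\psi[t,t']+h(t)h(t')\,\varphi[t,t'].\tag{3}$$

*Every $\mathbf T\in\mathcal T$ has a representation (2) with $\beta_0=0$. For this representation and all complex $|t|\le1$,*

$$\|\mathbf T\mathbf b(t)\|+|\psi(t)|+|\varphi(t)|\le C\nu(\mathbf T).\tag{4}$$

Informally, the cluster has power $\rho\alpha^{2j}$ in the mode $\mathbf b_j$. A general quadratic statistic can cancel the $K-1$ strongest modes and look at the weak ones. By (4), a Toeplitz statistic that cancels the two strongest modes cancels the whole cluster. The mode of power $\rho\alpha^2$ therefore remains, and its product with the noise sets the error.

### B. An estimator that attains the bound

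We use only the $4K-2$ beamformer outputs $\mathbf a_l^*\tilde{\mathbf R}\mathbf a_l$ with $0\le l\le4K-3$. Let $q_o$ and $q_e$ be the products of $1-x_lt$ over the odd and the nonzero even indices in this range. Their degrees are $2K-1$ and $2K-2$.

For a candidate $v\in\mathcal U$, put $p(t)=\prod_k(t-\alpha v_k)$. For $j=0,\dots,K-1$, let $r_j$ be the polynomial of degree less than $K$ that interpolates $t^{j-1}h^2q_o/q_e$ at the zeros of $p$. Define

$$\psi_j=\frac{p\,r_j}{q_o},\qquad \varphi_j=-\frac{t^{j-1}p}{q_e}.\tag{5}$$

By partial fractions, these functions have the form (2) up to additive constants, which do not affect (3). Let $\mathbf T_j(v)$ be the associated matrix, and put

$$e_j(v)=\alpha^{-K-j}\operatorname{Tr}\big(\mathbf T_j(v)(\tilde{\mathbf R}-\sigma^2\mathbf I)\big).$$

With ties broken lexicographically, the estimator is

$$\hat v=\operatorname*{argmin}_{v\in\mathcal U}\|e(v)\|,\qquad\hat\theta_k=2\arctan(\alpha\hat v_k/M).\tag{6}$$

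**Theorem 2.** *Under Assumptions 1 and 2, the estimator (6) satisfies, for all $x>0$,*

$$\sup_\Theta\ \mathbb P\left(M\max_k|\hat\theta_k-\theta_k|>x\Delta_{\rm rec}\right)\le\frac C{x^2}+\frac CN .$$

The proof is in Appendix C. The estimator does not use $\rho$. The term $C/N$ accounts for the event that $\|\mathbf Q-\mathbf I\|$ exceeds a fixed constant. Outside this event, the error tends to zero with the noise, for fixed $M$ and $N$. Rectification therefore does not force the saturation found in [1].

## IV. THE COST OF RECTIFICATION

### A. Comparison with the raw observations

We need a benchmark on the same parameter set. Its high-SNR exponent is known [8]. Appendix D gives a short proof of the uniform statement.

**Theorem 3.** *Under Assumptions 1 and 2, Theorem 1 holds for all measurable functions of $\mathbf Y$ with $\Delta_{\rm raw}$ in place of $\Delta_{\rm rec}$. With the same replacement, the bound of Theorem 2 holds for an explicit function of $\hat{\mathbf R}$.*

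Whenever $\Delta_{\rm rec}<\alpha$, the ratio of the optimal squared errors is therefore of order

$$\frac{\Delta_{\rm rec}^2}{\Delta_{\rm raw}^2}=\frac{1+\rho\alpha^2}{1+\rho\alpha^{2K-2}} .$$

It is bounded if $K=2$ or if $\rho\le\alpha^{-2}$. If $K\ge3$ and $\rho\ge\alpha^{-(2K-2)}$, it is of order $\alpha^{-(2K-4)}$. This is the factor by which rectification multiplies the number of snapshots needed for a given accuracy.

### B. Resolution thresholds

Let $M\to\infty$, with $N,\alpha,\rho$ depending on $M$. Call the cluster *resolvable* if some estimator satisfies $M\max_k|\hat\theta_k-\theta_k|/\alpha\to0$ in probability, uniformly on $\Theta$. By Theorems 1–3, this happens exactly when the relevant $\Delta/\alpha$ tends to zero. Solving for $\rho$ gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, the cluster is resolvable from $\tilde{\mathbf R}$ if and only if*

$$\rho\gg N^{-1/2}\alpha^{-(2K-1)}+N^{-1}\alpha^{-(4K-4)},$$

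*and from $\mathbf Y$ if and only if*

$$\rho\gg N^{-1/2}\alpha^{-(2K-1)}+N^{-1}\alpha^{-2K}.$$

*Here $\gg$ means that the ratio tends to infinity.*

For example, take $K=3$, $M/N\to c>0$ and $\rho=M$, which is a fixed SNR per sensor. The raw data resolve the cluster exactly when $\alpha\gg M^{-3/10}$, and the rectified SCM exactly when $\alpha\gg M^{-1/4}$.

### C. Comparison with R-MUSIC

Consider the closely spaced scenario of [1]: $K=2$, $\boldsymbol\Gamma=\mathbf I$, $\sigma^2=1/\rho$ and $\theta_2-\theta_1=\alpha/M$, with $\alpha,\rho$ fixed and $M/N\to c>0$. Let $\mathbf R=\mathbf A\mathbf A^*+\sigma^2\mathbf I$, let $\boldsymbol\Pi$ be the orthogonal projector onto $\ker\mathbf A^*$, and let $\sharp$ denote the pseudo-inverse. Put

$$\mathbf d_1=\boldsymbol\Pi\frac{\mathbf a'(\theta_1)}M,\qquad\mathbf d_2=(\mathbf A\mathbf A^*)^\sharp\mathbf a(\theta_1),\qquad\mathbf T=\tfrac12\pi_{\mathcal T}(\mathbf d_2\mathbf d_1^*+\mathbf d_1\mathbf d_2^*).$$

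By [1, Th. 4 and Sec. IV-D], the R-MUSIC estimate $\tilde\theta_1$ satisfies $M(\tilde\theta_1-\theta_1)/\Delta_{\rm RM}\to\mathcal N(0,1)$ in distribution, where

$$\Delta_{\rm RM}=\frac{\|\mathbf R^{1/2}\mathbf T\mathbf R^{1/2}\|}{\sqrt N\,\|\mathbf d_1\|^2}.$$

**Proposition 1.** *There is an absolute constant $\kappa>0$ such that, for all sufficiently small $\alpha$ and all $\rho>0$,*

$$\liminf_{M\to\infty}\frac{\Delta_{\rm RM}}{\Delta_{\rm rec}}\ge\kappa\sqrt{\frac{1+\rho}{1+\rho\alpha^2}} .$$

The proof is in Appendix E. For two sources and $\rho\ge\alpha^{-2}$, the estimator (6) thus gains at least a factor of order $1/\alpha$ over R-MUSIC. By Theorem 3, only a constant factor remains to be gained, even from the raw data.

## V. CONCLUSION

For one tight cluster of uncorrelated sources with comparable powers, we have found the minimax order of the DoA error attainable from the rectified SCM, at every SNR. For two sources, the loss of R-MUSIC can be repaired, up to a constant, using $\tilde{\mathbf R}$ alone. For three or more sources at high SNR, the averaging itself causes a loss that is unbounded as the cluster tightens. We have not optimised the constants, and the matching estimator uses known search intervals and a known noise variance.

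## APPENDIX A: PROOF OF LEMMA 1

The Dirichlet formula $\mathbf a(\omega)^*\mathbf a(\theta)=\frac{\sin(M(\omega-\theta)/2)}{M\sin((\omega-\theta)/2)}$ and the addition formula for the sine give

$$\mathbf a_0^*\mathbf b(t)=\frac{h(t)}t,\qquad g_l\,\mathbf a_l^*\mathbf b(t)=\frac{\sin(\pi l/2)-\cos(\pi l/2)\,h(t)}{1-x_lt}\quad(l\ge1).\tag{7}$$

The divided differences of $t/(1-xt)$ and of $-1/t$ are $1/((1-xt)(1-xt'))$ and $1/(tt')$. This proves (3).

Suppose that $\mathbf T\in\mathcal T$ is orthogonal to $\mathbf a_l\mathbf a_l^*$ for $1\le l\le2M-1$. The trigonometric polynomial $\mathbf a(\omega)^*\mathbf T\mathbf a(\omega)$ has degree at most $M-1$ and $2M-1$ zeros, so $\mathbf T=\mathbf 0$. These matrices therefore span $\mathcal T$, and we may take $\beta_0=0$.

Split $\mathbf T=\mathbf T_o+\mathbf T_e$ according to the parity of $l$. The $\mathbf a_l$ of a given parity are orthonormal, and $|1-x_lt|\ge1-2/\pi$ for $|t|\le1$. Hence (7) yields

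$$\mathbf T_e\mathbf b_0=\mathbf 0,\quad\|\mathbf T_o\mathbf b_1\|\le\|\mathbf T_o\mathbf b_0\|,\quad\|\mathbf T_o\mathbf b(t)\|\le C\|\mathbf T_o\mathbf b_0\|,\quad\|\mathbf T_e\mathbf b(t)\|\le C\|\mathbf T_e\mathbf b_1\|.$$

Thus $\mathbf T_o\mathbf b_0=\mathbf T\mathbf b_0$ and $\|\mathbf T_e\mathbf b_1\|\le\|\mathbf T\mathbf b_1\|+\|\mathbf T\mathbf b_0\|$, which bounds $\|\mathbf T\mathbf b(t)\|$.

Evaluating (3) and its $t'$-derivative at $t'=0$ gives

$$(\mathbf T\mathbf b_0)^*\mathbf b(t)=\frac{\psi(t)}t,\qquad(\mathbf T\mathbf b_1)^*\mathbf b(t)=\frac{\psi(t)-t\psi'(0)}{t^2}+\frac{h(t)}t\varphi(t).$$

These identities extend to complex $t$. They bound first $\psi$ and then $\varphi$ on $|t|=1$, and the maximum principle completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 1

### A. Preliminary results

We give $\xi=(u,w)$ a prior density $\lambda$ on the box

$$\mathcal B=\prod_k\left[\tfrac k2-\tfrac1{16},\tfrac k2+\tfrac1{16}\right]\times\left[\tfrac54,\tfrac74\right]^K,$$

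which corresponds to a subset of $\Theta$. We take for $\lambda$ a product of squared cosines that vanishes on the boundary, so that $\mathbb E\|\nabla\log\lambda\|^2\le C$.

**Lemma 2.** *Let $(\xi,z)$ have a $C^1$ density $\mu$ on $\mathcal B\times\mathbb R^n$, positive inside and zero on the boundary. Let $S(\xi,z)$ be a smooth statistic and $\mathcal E$ an event. Let $\mathcal V$ be a bounded, locally Lipschitz vector field with $\mathcal V\cdot\nabla S=0$, whose $u_k$-component $\mathcal V_k$ is at least $\kappa\mathbb 1_{\mathcal E}$. Put $\delta(\mathcal V)=-\operatorname{div}(\mu\mathcal V)/\mu$. Then, for every measurable $f$ and every $y>0$,*

$$\mathbb P\big(\mathcal E,\ |f(S)-u_k|\le y\big)\le\frac{\pi y}\kappa\big(\mathbb E\,\delta(\mathcal V)^2\big)^{1/2}.$$

*Proof.* We may assume that the right side is finite. Let $G(s)=y\arctan(s/y)$. For smooth $f$, integration by parts gives

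$$\mathbb E\big[\mathcal V_k\,G'(u_k-f(S))\big]=\mathbb E\big[G(u_k-f(S))\,\delta(\mathcal V)\big].$$

There is no contribution from infinity, since $G$ and $\mathcal V$ are bounded. A measurable $f$ is an almost sure limit of smooth functions under the law of $S$, so the identity extends by dominated convergence. Finally, $|G|\le\pi y/2$, $G'\ge0$, and $G'\ge1/2$ on $[-y,y]$. ∎

**Lemma 3.** *Let $\psi,\varphi$ be real polynomials vanishing at $0$, of degrees at most $2K-1$ and $2K-3$. Put $F(u,u')=\psi[u,u']+uu'\varphi[u,u']$. Suppose that, for distinct $u_1,\dots,u_K$, all $F(u_k,u_l)$ vanish and the derivative of $u\mapsto F(u,u)$ vanishes at each $u_k$. Then $\psi=\varphi=0$.*

*Proof.* With $f=\psi+u^2\varphi$ and $g=u\varphi$, we have $F=f[u,u']-g(u)-g(u')$. The polynomial $F(u,u)=f'-2g$ has degree at most $2K-2$ and $K$ double zeros, so it is zero. Thus

$$F(u,u')=f[u,u']-\tfrac12\big(f'(u)+f'(u')\big).$$

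This expression is unchanged when a quadratic is subtracted from $f$. We may therefore arrange that $f(u_1)=f'(u_1)=f'(u_2)=0$. Then $F(u_1,u_2)=0$ gives $f(u_2)=0$. For $k\ge3$,

$$2f(u_k)=(u_k-u_1)f'(u_k)=(u_k-u_2)f'(u_k),$$

so $f(u_k)=f'(u_k)=0$. Now $f$ has $2K$ zeros and degree at most $2K-1$, whence $F\equiv0$. Setting $u'=0$ gives $\psi=0$, and then $\varphi=0$. ∎

Let $(\mathbf B_m)$ be a Frobenius orthonormal basis of $\mathcal T$. The matrix $\boldsymbol\Sigma=\sum_m\mathbf B_m^2$ does not depend on this basis. Computing it with matrices supported on pairs of opposite diagonals shows that it is diagonal, with entries $\sum_{j=1}^M(M-|i-j|)^{-1}$. Consequently,

$$\operatorname{Tr}\boldsymbol\Sigma=2M-1,\qquad\|\boldsymbol\Sigma\|_2\le2+2\log M.\tag{8}$$

Equip $\mathcal T$ with a second Euclidean norm,

$$\|\mathbf T\|_\rho^2=\|\mathbf T\|^2+\rho\|\mathbf T\mathbf b_0\|^2+\rho\alpha^2\|\mathbf T\mathbf b_1\|^2,$$

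and let $(\mathbf T_m)$ be an orthonormal basis for it. Then

$$\nu(\mathbf T)^2\le\frac{C\|\mathbf T\|_\rho^2}{1+\rho\alpha^2},\qquad\sum_m\nu(\mathbf T_m)^2\le C\min\left\{1,\frac M{1+\rho\alpha^2}\right\}.\tag{9}$$

Only the bound by a constant needs an argument. Since $\|\cdot\|_\rho\ge\|\cdot\|$, the sum is at most $\sum_m\nu(\mathbf B_m)^2=\mathbf b_0^*\boldsymbol\Sigma\mathbf b_0+\mathbf b_1^*\boldsymbol\Sigma\mathbf b_1$. This is bounded by (8), because the entries of $\mathbf b_0$ and $\mathbf b_1$ are $O(M^{-1/2})$.

**Lemma 4.** *Let $s(\mathbf Y)=N^{-1/2}\min\{\|\mathbf T\mathbf Y\|:\mathbf T\in\mathcal T,\ \|\mathbf T\|_\rho=1\}$. There is $s_0>0$, depending only on $K$ and $c_0$, such that $\mathbb P(s(\mathbf Y)<2s_0)\le C/N$.*

*Proof.* Condition on $\xi$ and on an $\mathbf X$ with $\|\mathbf Q-\mathbf I\|\le1/2$. This excludes probability at most $C/N$. Multiplying $\mathbf Y$ on the right by an isometry onto $\ker\mathbf X$ gives $n=N-K$ independent standard Gaussian columns $\mathbf z_i$, with $\|\mathbf T\mathbf Y\|^2\ge\sum_i\|\mathbf T\mathbf z_i\|^2$.

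The matrices $\mathbf G_i=(\langle\mathbf B_m\mathbf z_i,\mathbf B_l\mathbf z_i\rangle)_{m,l}$ are positive semidefinite with mean $\mathbf I$. For $\mathbf B\in\mathcal T$ with $\|\mathbf B\|=1$,

$$\sum_l\mathbb E|\mathbf z_i^*\mathbf B\mathbf B_l\mathbf z_i|^2=\sum_l\big(|\operatorname{Tr}\mathbf B\mathbf B_l|^2+\|\mathbf B\mathbf B_l\|^2\big)\le\ell:=3+2\log M .$$

Hence $\mathbb E\mathbf G_i^2\preceq\ell\,\mathbf I$, and $\mathbb Ee^{-\tau\mathbf G_i}\preceq e^{-\tau+\tau^2\ell/2}\mathbf I$ for $\tau>0$. As in [12], iterate the Golden–Thompson inequality $\operatorname{Tr}e^{\mathbf G+\mathbf G'}\le\operatorname{Tr}e^{\mathbf G}e^{\mathbf G'}$ and apply Markov's inequality with $\tau=1/(2\ell)$. This gives

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_i\mathbf G_i\Big)\le \frac n2\Big)\le2Me^{-n/(8\ell)}\le\frac CN .$$

Also $\|\mathbf V\|_2\le C\sqrt N$ with probability at least $1-e^{-N}$ [13]. Outside the exceptional events, all $\mathbf T\in\mathcal T$ therefore satisfy

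$$\sqrt N\|\mathbf T\|\le C\|\mathbf T\mathbf Y\|,\qquad\|\mathbf T\mathbf Z\|\le\|\mathbf T\mathbf Y\|+\|\mathbf T\|\,\|\mathbf V\|_2\le C\|\mathbf T\mathbf Y\|.$$

Next, $\|\mathbf T\mathbf Z\|^2\ge\frac12N\rho\sum_k\|\mathbf T\mathbf b(\alpha u_k)\|^2$. By (4) and Cauchy's estimates, $\|\mathbf T\mathbf b_j\|\le C\nu(\mathbf T)$ for all $j$. Expanding $\mathbf b(\alpha u_1)$ and $\mathbf b(\alpha u_2)$ to first order then gives

$$\|\mathbf T\mathbf b_0\|+\alpha\|\mathbf T\mathbf b_1\|\le C\big(\|\mathbf T\mathbf b(\alpha u_1)\|+\|\mathbf T\mathbf b(\alpha u_2)\|\big)+C\alpha^2\nu(\mathbf T).$$

For small $\alpha$, the last term is absorbed by the left side. Altogether, $\sqrt N\|\mathbf T\|_\rho\le C\|\mathbf T\mathbf Y\|$. ∎

### B. The proof

We construct a vector field on the variables $(\xi,\mathbf X,\mathbf V)$, whose density is proportional to $\lambda(\xi)e^{-\|\mathbf X\|^2-\|\mathbf V\|^2}$. A dot denotes differentiation along the field. Put

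$$\Lambda^2=1+\frac{N\rho^2\alpha^{4K-2}}{1+\rho\alpha^2},\qquad\text{so that}\qquad\Lambda\Delta_{\rm rec}\le\sqrt2\,\alpha .$$

*Step 1: a motion that preserves moments.* By Hermite interpolation, there is a unique $d(\xi)=(d^u,d^w)$, smooth on $\mathcal B$, such that

$$\sum_k\big(d^w_kf(u_k)+w_kd^u_kf'(u_k)\big)=\text{the coefficient of }u^{2K-1}\text{ in }f$$

for all polynomials $f$ of degree at most $2K-1$. The moments $\sum_kw_ku_k^j$ with $j\le2K-2$ are stationary along $d$. Taking $f=(u-u_k)\prod_{l\ne k}(u-u_l)^2$ gives

$$d^u_k=w_k^{-1}\prod_{l\ne k}(u_k-u_l)^{-2}\ge\kappa .$$

Let $\mathbf L_j$ be the row vector $(\sqrt{w_k}\,u_k^j)_k$, and let $\mathbf L$ be the invertible matrix with rows $\mathbf L_0,\dots,\mathbf L_{K-1}$. The entries of $\mathbf L\mathbf L^T$ are stationary moments. Hence $\boldsymbol\Omega=-\mathbf L^{-1}\partial_d\mathbf L$ is real and antisymmetric, and

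$$\partial_d\mathbf L_j+\mathbf L_j\boldsymbol\Omega=\mathbf 0\qquad(j<K).\tag{10}$$

*Step 2: correction for the empirical source correlations.* For $y\in\mathbb R^K$ and a real symmetric $K\times K$ matrix $\mathbf E$, consider the motion

$$\dot u=d^u+y,\qquad\dot w=d^w,\qquad\dot{\mathbf X}=(\boldsymbol\Omega+\mathbf E)\mathbf X.\tag{11}$$

For a real symmetric kernel $F$, let $\mathcal L(F)$ be the derivative of $\sum_{k,l}\sqrt{w_kw_l}\,Q_{kl}F(u_k,u_l)$ along (11). It is affine in $(y,\mathbf E)$ and depends on $\mathbf X$ only through $\mathbf Q$. When $\mathbf Q=\mathbf I$ and $(y,\mathbf E)=0$, it equals

$$\mathcal L^0(F):=\partial_d\sum_kw_kF(u_k,u_k).$$

We impose the $4K-4$ linear equations

$$\mathcal L(F)=\mathcal L^0(F)\quad\text{for}\quad F=\psi[u,u']+h_\alpha(u)h_\alpha(u')\varphi[u,u'],\tag{12}$$

where $(\psi,\varphi)$ runs over the monomial basis of the pairs allowed in Lemma 3. At $\mathbf Q=\mathbf I$, the part of $\mathcal L(F)$ that is linear in $(y,\mathbf E)$ is

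$$\sum_kw_ky_k\frac{\mathrm d}{\mathrm du}F(u,u)\Big|_{u=u_k}+2\sum_{k,l}\sqrt{w_kw_l}\,E_{kl}F(u_k,u_l).$$

If $h_\alpha(u)$ is replaced by $u$, Lemma 3 says that the system has full row rank for every $\xi\in\mathcal B$. On bounded sets, $h_\alpha(u)-u$ and each of its derivatives are $O(\alpha^2)$, uniformly in $M$. By compactness, the smallest singular value of the system is bounded below when $\alpha\le\alpha_0$ and $\|\mathbf Q-\mathbf I\|\le2\eta$, for a constant $\eta\in(0,1/4]$.

Take the solution of minimum norm. Its derivatives up to order two in $(\xi,\mathbf Q)$ are bounded, and it vanishes at $\mathbf Q=\mathbf I$. Hence

$$\|(y,\mathbf E)\|+\|\partial_\xi(y,\mathbf E)\|\le C\|\mathbf Q-\mathbf I\|,\qquad\|\partial_{\mathbf Q}(y,\mathbf E)\|\le C.\tag{13}$$

After decreasing $\eta$, we have $\dot u_k\ge\kappa$ on the event $\mathcal A=\{\|\mathbf Q-\mathbf I\|\le\eta\}$.

*Step 3: effect on the signal.* Work on $\mathcal A$, and put $\mathbf D=\dot{\mathbf Z}$. This is a function of $(\xi,\mathbf X)$ only. For $\mathbf T\in\mathcal T$, let $F(u,u')=F_{\mathbf T}(\alpha u,\alpha u')$. Differentiating $\operatorname{Tr}\mathbf T\mathbf Z\mathbf Z^*$ gives $2\langle\mathbf T\mathbf Z,\mathbf D\rangle=N\rho\,\mathcal L(F)$.

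By (4), the Taylor coefficients of the functions $\psi,\varphi$ in (3) are at most $C\nu(\mathbf T)$. The term $t^n$ enters $F$ with the factor $\alpha^{n-1}$ if it comes from $\psi$, and $\alpha^{n+1}$ if it comes from $\varphi$. So $F$ is a linear combination of the kernels in (12), plus a remainder whose $C^1$ norm on $[0,K]^2$ is at most $C\alpha^{2K-1}\nu(\mathbf T)$. It follows that

$$|\mathcal L(F)-\mathcal L^0(F)|\le C\alpha^{2K-1}\nu(\mathbf T).$$

Moreover, $\mathcal L^0$ annihilates the Taylor terms of $F_{\mathbf T}(t,t)=\psi'+h^2\varphi'$ up to degree $2K-2$. Thus $\mathcal L^0(F)$ obeys the same bound, and

$$|\langle\mathbf T\mathbf Z,\mathbf D\rangle|\le CN\rho\,\alpha^{2K-1}\nu(\mathbf T).\tag{14}$$

Next, (1) gives

$$\mathbf D=\sqrt\rho\sum_{j\ge0}\alpha^j\mathbf b_j\big(\dot{\mathbf L}_j+\mathbf L_j(\boldsymbol\Omega+\mathbf E)\big)\mathbf X .$$

The bracket has norm at most $C^{j+1}$. For $j<K$, its norm is at most $C\|\mathbf Q-\mathbf I\|$, by (10) and (13). Since $\sqrt\rho\,(\|\mathbf T\mathbf b_0\|+\alpha\nu(\mathbf T))\le C\|\mathbf T\|_\rho$, we get

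$$\|\mathbf T\mathbf D\|\le C\sqrt N\big(\sqrt\rho\,\alpha^K\nu(\mathbf T)+\|\mathbf Q-\mathbf I\|\,\|\mathbf T\|_\rho\big).$$

Put $H^2=N^{-1}\sum_m\|\mathbf T_m\mathbf D\|^2$. By (9),

$$\mathbb E[H^2\mathbb 1_{\mathcal A}]\le C\rho\alpha^{2K}\min\left\{1,\frac M{1+\rho\alpha^2}\right\}+C\frac MN\le C\Lambda^2.\tag{15}$$

For the last inequality, use the first entry of the minimum if $\rho\alpha^{2K-2}\le1$. Otherwise use the second, together with $\rho\alpha^{2K}\le\rho^2\alpha^{4K-2}$ and $M\le c_0N$.

*Step 4: exact compensation by the noise.* When $s(\mathbf Y)>0$, let $\mathbf U=\mathbf T^\circ\mathbf Y$ be the orthogonal projection of $\mathbf D$ onto the real space $\{\mathbf T\mathbf Y:\mathbf T\in\mathcal T\}$. Complete (11) by

$$\dot{\mathbf V}=-\mathbf U.\tag{16}$$

For every $\mathbf T\in\mathcal T$, the derivative of $\operatorname{Tr}\mathbf T\mathbf Y\mathbf Y^*$ is then $2\langle\mathbf T\mathbf Y,\mathbf D-\mathbf U\rangle=0$. Hence $\tilde{\mathbf R}$ is exactly stationary.

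On $\mathcal G=\mathcal A\cap\{s(\mathbf Y)\ge s_0\}$, the bounds (9) and (14) give

$$\|\mathbf U\|^2\le\frac1{s_0^2N}\sup_{\|\mathbf T\|_\rho=1}\langle\mathbf T\mathbf Y,\mathbf D\rangle^2\le C\Lambda^2+\frac CN\sum_m\langle\mathbf V,\mathbf T_m\mathbf D\rangle^2 .$$

Since $\mathbf V$ is independent of $(\xi,\mathbf X)$, (15) implies

$$\mathbb E[\|\mathbf U\|^2\mathbb 1_{\mathcal G}]\le C\Lambda^2.\tag{17}$$

We also need the derivative of $\mathbf U$ with respect to $\mathbf V$. In a direction $\mathbf W$, it equals $\mathbf T^\circ\mathbf W+\mathbf T'\mathbf Y$, where $\mathbf T'$ is the derivative of $\mathbf T^\circ$. Fix a point of $\mathcal G$, and choose a basis $(\mathbf S_m)$ of $\mathcal T$ for which the $\mathbf S_m\mathbf Y$ are orthonormal. The inequality $\|\mathbf T\mathbf Y\|^2\ge s_0^2N\|\mathbf T\|_\rho^2$ gives

$$\|\mathbf S_m\|^2\le\frac CN,\qquad\|\mathbf T^\circ\|^2\le\frac{C\|\mathbf U\|^2}N,\qquad\sum_m\|\mathbf S_m\mathbf D\|^2\le CH^2 .$$

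Differentiating $\langle\mathbf S_m\mathbf Y,\mathbf D-\mathbf T^\circ\mathbf Y\rangle=0$, with $\mathbf S_m$ held fixed, gives

$$\langle\mathbf S_m\mathbf Y,\mathbf T'\mathbf Y\rangle=\langle\mathbf W,\ \mathbf S_m\mathbf D-\mathbf S_m\mathbf U-\mathbf T^\circ\mathbf S_m\mathbf Y\rangle .$$

The squared Hilbert–Schmidt norm of $\mathbf W\mapsto\mathbf T'\mathbf Y$ is therefore at most $C(H^2+\frac MN\|\mathbf U\|^2)$. That of $\mathbf W\mapsto\mathbf T^\circ\mathbf W$ is $2N\|\mathbf T^\circ\|^2$. Thus, on $\mathcal G$,

$$\|\partial_{\mathbf V}\mathbf U\|_{\rm HS}^2\le C(H^2+\|\mathbf U\|^2).\tag{18}$$

*Step 5: the divergence.* Let $\chi=\chi_1(\|\mathbf Q-\mathbf I\|)\,\chi_2(s(\mathbf Y))$. The function $\chi_1$ decreases linearly from $1$ to $0$ on $[\eta/2,\eta]$, the function $\chi_2$ increases linearly from $0$ to $1$ on $[s_0,2s_0]$, and both are constant elsewhere. Let $\mathcal V$ be $\chi$ times the field (11), (16), extended by zero outside $\mathcal G$. It is locally Lipschitz, and it is bounded because $\|\mathbf U\|\le\|\mathbf D\|$. By Lemma 4, $\mathbb P(\chi\ne1)\le C/N$.

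Before multiplication by $\chi$, the $(\xi,\mathbf X)$-components contribute to $\delta$ the quantity

$$-\operatorname{div}_\xi\dot\xi-\dot\xi\cdot\nabla\log\lambda+2\langle\mathbf X,\dot{\mathbf X}\rangle-\operatorname{div}_{\mathbf X}\dot{\mathbf X}.$$

The antisymmetric matrix $\boldsymbol\Omega$ contributes nothing to the last two terms. We have $2\langle\mathbf X,\mathbf E\mathbf X\rangle=2N\operatorname{Tr}\mathbf E\mathbf Q$. Writing $\mathbf E=\sum_a\epsilon_a(\xi,\mathbf Q)\mathbf E_a$ in a fixed basis of symmetric matrices, we also have

$$\operatorname{div}_{\mathbf X}(\mathbf E\mathbf X)=2N\operatorname{Tr}\mathbf E+\sum_a(\partial_{\mathbf Q}\epsilon_a)(\mathbf E_a\mathbf Q+\mathbf Q\mathbf E_a).$$

By (13), the contribution is at most $C(1+\|\nabla\log\lambda\|+N\|\mathbf Q-\mathbf I\|^2)$ in absolute value. Its second moment is bounded.

The cutoff adds, up to sign, the derivative of $\chi$ along (11) at fixed $\mathbf V$. Along this motion $\|\dot{\mathbf Q}\|\le C$, and $s(\mathbf Y)$ changes at rate at most $N^{-1/2}\sup_{\|\mathbf T\|_\rho=1}\|\mathbf T\mathbf D\|\le H$. This term is therefore at most $C(1+H)\mathbb 1_{\mathcal A}$.

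For the $\mathbf V$-component we use the Gaussian divergence inequality [10, Sec. 1.3.1]. It states that if $z\in\mathbb R^n$ has density proportional to $e^{-\|z\|^2}$ and $\Phi:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then

$$\mathbb E\big(2\langle z,\Phi\rangle-\operatorname{div}\Phi\big)^2\le2\,\mathbb E\|\Phi\|^2+\mathbb E\|\partial\Phi\|_{\rm HS}^2 .$$

Apply it to $\Phi=\chi\mathbf U$, conditionally on $(\xi,\mathbf X)$. Since $\|\nabla_{\mathbf V}\chi\|\le C/\sqrt N$, the bounds (15), (17) and (18) show that this contribution has second moment at most $C\Lambda^2$. Altogether,

$$\mathbb E\,\delta(\mathcal V)^2\le C\Lambda^2 .$$

*Step 6: conclusion.* Project $\hat\theta_k$ onto its interval in Assumption 1, which cannot increase the error. Put $\hat u_k=(M/\alpha)\tan(\hat\theta_k/2)$. Then $|\hat u_k-u_k|\le M|\hat\theta_k-\theta_k|/\alpha$. Lemma 2, with $S=\tilde{\mathbf R}$ and $\mathcal E=\{\chi=1\}$, gives

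$$\mathbb P\big(M|\hat\theta_k-\theta_k|\le x\Delta_{\rm rec}\big)\le Cx\,\frac{\Lambda\Delta_{\rm rec}}\alpha+\frac CN\le Cx+\frac CN .$$

This probability is an average over a prior on $\Theta$, so it bounds the infimum. ∎

## APPENDIX C: PROOF OF THEOREM 2

Since $\mathbf T_j(v)$ is Toeplitz, $\tilde{\mathbf R}$ may be replaced by $\hat{\mathbf R}$ in $e_j(v)$. Write $e(v)=\rho\Psi(v)+\zeta(v)$, where $\rho\Psi$ is the contribution of $\mathbf Z\mathbf Z^*/N$.

*The signal term.* Put $\bar p(u)=\prod_k(u-v_k)$ and $F_j(u,u')=\alpha^{-K-j}F_{\mathbf T_j(v)}(\alpha u,\alpha u')$. Then

$$\Psi_j(v)=\sum_{k,l}\sqrt{w_kw_l}\,Q_{kl}F_j(u_k,u_l).$$

Both functions in (5) vanish at the zeros of $p$. By the choice of $r_j$, so does $\psi_j'+h^2\varphi_j'$. Hence (3) gives $F_j(v_k,v_l)=0$ for all $k,l$. In particular, $\Psi=0$ when $u=v$, whatever $\mathbf Q$ is.

The rescaled polynomial $\alpha^{-j-1}r_j(\alpha u)$ interpolates $u^{j+1}(1+O(\alpha))$ at the separated points $v_k$. It therefore equals $\bar r_j+O(\alpha)$, where $\bar r_j=u^{j+1}$ for $j\le K-2$ and $\bar r_{K-1}=u^K-\bar p$. Consequently, in $C^1([1/3,K]^2)$ and uniformly in $v$,

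$$F_j=F_j^0+O(\alpha),\qquad F_j^0(u,u')=(\bar p\,\bar r_j)[u,u']-uu'\,(u^{j-1}\bar p)[u,u'] .$$

On the diagonal, $F_j^0(u,u)=2\bar p(u)m_j(u)$, where

$$m_j=u^j\quad(j\le K-2),\qquad m_{K-1}=u^{K-1}-\bar p\,' .$$

The leading coefficient of $m_{K-1}$ is $1-K\ne0$, so the matrix $(m_j(u_k))$ has a uniformly bounded inverse. Also $|\bar p(u_k)|\ge\kappa|u_k-v_k|$. The vector with entries $\Psi^0_j=\sum_kw_kF_j^0(u_k,u_k)$ thus satisfies $\|\Psi^0\|\ge\kappa\|u-v\|$.

For fixed $v,w,\mathbf Q$, the difference $\Psi-\Psi^0$ vanishes at $u=v$. Its gradient in $u$ is $O(\alpha+\|\mathbf Q-\mathbf I\|)$ on the convex set $\mathcal U$. Hence there is a constant $\eta'>0$ such that, when $\|\mathbf Q-\mathbf I\|\le\eta'$,

$$\|\Psi(v)\|\ge\kappa\|u-v\|\qquad\text{for all }v\in\mathcal U.\tag{19}$$

*The noise term.* For $1\le l\le4K-3$, we have $x_l\to2/(\pi l)$ and $g_l\to\pi l/2$ as $M\to\infty$. The weights obtained from (5) by partial fractions are therefore bounded by $C$ times the coefficient norm of $pr_j$ (odd $l$) or of $t^jp$ (even $l$).

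The polynomial $r_j$ interpolates a function that is analytic and bounded on the unit disc, at points of $|t|\le1/2$. By Newton's formula and Cauchy's estimates, its coefficients are bounded. So all weights are $O(1)$.

More holds for $j=K-1$. We have $r_{K-1}(t)=\alpha^K(\bar r_{K-1}+O(\alpha))(t/\alpha)$, which has degree at most $K-1$ and hence coefficients $O(\alpha)$. Thus the odd weights are $O(\alpha)$. Moreover $\beta_0=0$, because $\varphi_{K-1}$ has no pole at $0$.

Let $n_l=\mathbf a_l^*(\hat{\mathbf R}-\mathbf I-\mathbf Z\mathbf Z^*/N)\mathbf a_l$. Then

$$\mathbb En_l^2=\frac1N\Big(1+\frac2N\mathbb E\|\mathbf a_l^*\mathbf Z\|^2\Big).$$

This is at most $C(1+\rho)/N$ for every $l$. By (7), it is at most $C(1+\rho\alpha^2)/N$ for even $l\ge2$. Since $\zeta_j=\alpha^{-K-j}\sum_l\beta_lg_l^2n_l$, the variable $\zeta^*=\sup_v\|\zeta(v)\|$ satisfies

$$\mathbb E(\zeta^*)^2\le\frac CN\left(\frac{1+\rho}{\alpha^{4K-4}}+\frac{1+\rho\alpha^2}{\alpha^{4K-2}}\right)\le\frac{C(1+\rho\alpha^2)}{N\alpha^{4K-2}} .$$

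*Conclusion.* We have $\|e(\hat v)\|\le\|e(u)\|\le\zeta^*$. Outside an event of probability at most $C/N$, (19) then gives $\|\hat v-u\|\le C\zeta^*/\rho$. In all cases, $\|\hat v-u\|\le C$ and $M|\hat\theta_k-\theta_k|\le2\alpha\|\hat v-u\|$. Markov's inequality completes the proof. ∎

## APPENDIX D: PROOF OF THEOREM 3

*Lower bound.* Apply Lemma 2 to the pair $(\xi,\mathbf Y)$, with $S=\mathbf Y$ and the field $(d(\xi),\mathbf 0)$ of Step 1 in Appendix B. Write $\mathbf Z=\mathbf F\mathbf X$ and $\mathbf R=\mathbf I+\mathbf F\mathbf F^*$. The formula for the Gaussian Fisher information gives

$$\mathbb E\,\delta^2\le C+CN\sup_{\mathcal B}\|\mathbf R^{-1/2}(\partial_d\mathbf R)\mathbf R^{-1/2}\|^2 .$$

We bound the last norm in two ways. First, $\mathbf R\succeq\mathbf I$, and the stationary moments give $\|\partial_d\mathbf R\|\le C\rho\alpha^{2K-1}$. Second, $\partial_d\mathbf R=\mathbf F_1\mathbf F^*+\mathbf F\mathbf F_1^*$ with $\mathbf F_1=\partial_d\mathbf F+\mathbf F\boldsymbol\Omega$. Here $\|\mathbf F_1\|\le C\sqrt\rho\,\alpha^K$ by (10), and $\|\mathbf R^{-1/2}\mathbf F\|_2\le1$. Hence

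$$\mathbb E\,\delta^2\le C+CN\min\{\rho^2\alpha^{4K-2},\rho\alpha^{2K}\}\le C\alpha^2/\Delta_{\rm raw}^2 .$$

We conclude as in Step 6.

*Upper bound.* Let $q$ be a real polynomial of degree at most $K$. Since $K<\deg q_o$, (7) and partial fractions give a vector $\mathbf f_q$, linear in $q$, with $\mathbf f_q^*\mathbf b(t)=q(t)/q_o(t)$. Its norm is at most $C$ times the coefficient norm of $q$. Use the estimator (6) with

$$e_j(v)=\alpha^{-K-j}\operatorname{Re}\,\mathbf f_p^*(\hat{\mathbf R}-\mathbf I)\mathbf f_{t^j},\qquad0\le j<K .$$

The signal term is now

$$\Psi_j(v)=\operatorname{Re}\sum_{k,l}\sqrt{w_kw_l}\,Q_{kl}\frac{\bar p(u_k)\,u_l^j}{q_o(\alpha u_k)\,q_o(\alpha u_l)} .$$

It differs from $\sum_kw_k\bar p(u_k)u_k^j$ by $O((\alpha+\|\mathbf Q-\mathbf I\|)\|u-v\|)$. So it vanishes at $v=u$, and (19) holds by the invertibility of the Vandermonde matrix.

The noise part of $\mathbf f_{t^i}^*(\hat{\mathbf R}-\mathbf I)\mathbf f_{t^j}$ has second moment at most $C(1+\rho\alpha^{2i}+\rho\alpha^{2j})/N$. The coefficient of $t^i$ in $p$ is $O(\alpha^{K-i})$, uniformly in $v$. Hence

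$$\mathbb E(\zeta^*)^2\le\frac CN\max_{j<K}\frac{1+\rho\alpha^{2j}}{\alpha^{2K+2j}}=\frac{C(1+\rho\alpha^{2K-2})}{N\alpha^{4K-2}} .$$

We conclude as in Appendix C. ∎

## APPENDIX E: PROOF OF PROPOSITION 1

We have $\mathbf R\succeq\sigma^2\mathbf I$ and $\mathbf R\succeq(1+\sigma^2)\mathbf a(\theta_1)\mathbf a(\theta_1)^*$. Therefore

$$\sqrt N\Delta_{\rm RM}\ge\frac{\sqrt{1+\rho}}\rho\,\frac{\|\mathbf T\mathbf a(\theta_1)\|}{\|\mathbf d_1\|^2}.\tag{20}$$

The last ratio does not depend on $\rho$. By modulation, take $\theta_1=0$.

Index the sensors by $x\in[-\frac12,\frac12]$. As $M\to\infty$, the entries of $\sqrt M\mathbf d_1$ and $\sqrt M\mathbf d_2$ converge uniformly to functions $d_1$ and $d_2$. The function $d_1$ is the component of $\mathrm ix$ orthogonal to $1$ and $e^{\mathrm i\alpha x}$. The function $d_2$ lies in the span of these two functions, and has inner products $1$ and $0$ with them. The basis $1,(e^{\mathrm i\alpha x}-1)/\alpha$ of this span tends to $1,\mathrm ix$ as $\alpha\to0$. Hence, uniformly in $x$,

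$$d_1/\alpha\to\tfrac12\big(x^2-\tfrac1{12}\big),\qquad\alpha d_2\to-12\,\mathrm ix .$$

Thus $\|d_1\|_{L^2}^2/\alpha^2\to1/720$. The kernel of $\frac12(d_2d_1^*+d_1d_2^*)$ tends uniformly to $3\mathrm i(x-y)(xy+\frac1{12})$, whose average along the diagonal $x-y=s$ is

$$\tau(s)=\tfrac{\mathrm i}2\,s\,(1-|s|-s^2).$$

Diagonal averaging preserves uniform convergence, so

$$\lim_{\alpha\to0}\lim_{M\to\infty}\|\mathbf T\mathbf a(\theta_1)\|^2=\int_{-1/2}^{1/2}\Big|\int_{x-1/2}^{x+1/2}\tau(s)\,\mathrm ds\Big|^2\mathrm dx .$$

The inner integral is continuous in $x$ and equals $-\mathrm i/24$ at $x=\frac12$, so this limit is positive. For small $\alpha$, the right side of (20) therefore has a limit of at least $\kappa\sqrt{1+\rho}/(\rho\alpha^2)$. For large $M$, we have $\sqrt N\Delta_{\rm rec}=\sqrt{1+\rho\alpha^2}/(\rho\alpha^2)$, which proves the claim. ∎
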